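\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\lmin}{\lambda_{\min}}

\begin{document}

\title{Bounding the Transmissions Saved by Ordering in a Gaussian Graphical Model with a Short Convexity Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A clustered sensor network that tests the covariance matrix of a decomposable Gaussian graphical model (GGM) is studied. Chen, Blum, Sadler and Zhang showed that ordering the transmissions of the $K$ cluster heads saves at least $\lceil K/2\rceil-1$ of them on average, in the limit where the eigenvalues of the cluster covariance matrices become large. A short, self-contained proof is given here. Each local test statistic is a convex combination of conditional log-likelihood ratios, so one Gaussian integral bounds the local error probabilities of every cluster under both hypotheses. The resulting bound on the savings is explicit and does not depend on the cluster sizes. The original theorem is printed as a strict inequality for large finite eigenvalues. We obtain that form for every even $K$, and we show that it is false for every odd $K\ge3$, where the limit is needed.
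\end{abstract}

\begin{IEEEkeywords}
Bhattacharyya coefficient, covariance matrix testing, distributed detection, Gaussian graphical models, ordered transmission.
\end{IEEEkeywords}

\section{Introduction}

Long-range communication drains the batteries of a sensor network, so a fusion center (FC) should reach its decision after hearing from as few nodes as possible. In the ordered transmission approach of \cite{BS}, the largest log-likelihood ratios in magnitude are sent first, and the FC halts the process once the remaining ones cannot change the optimum decision. Independent observations were assumed in \cite{BS}. The work in \cite{ZCBLX} treats a mean shift in a decomposable Gaussian graphical model (GGM), where each clique forms a cluster and reports through a cluster head (CH). Covariance matrix testing in this architecture is due to Chen, Blum, Sadler and Zhang \cite{CBSZ}. Later, \cite{SM} proposed a different scheme for correlated sensors that orders the measurements themselves, and \cite{CBS} applied clique ordering to quickest change detection. The analysis in \cite{CBS} needs the local statistics to have the correct sign only before the change, and its Theorem 4 supplies this property for the Gaussian problems.

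We revisit the main result of \cite{CBSZ}, its Theorem 3. It says that about half of the $K$ CH transmissions are saved when the smallest eigenvalue $\lmin$ of the cluster covariance matrices is large. The proof in \cite{CBSZ} views each local statistic as a quadratic form and controls it by eigenvalue interlacing, Weyl's inequalities, whitening and Schur complements. The two hypotheses need different arguments, and the counting step is taken from \cite{ZCBLX} without proof.

Our first contribution replaces this matrix analysis by one observation: each local statistic is an average of conditional log-likelihood ratios. By convexity, the classical Bhattacharyya bound \cite{Chernoff,Kailath} then handles all clusters and both hypotheses together. (The Bhattacharyya distance is mentioned in \cite{CBSZ} as intuition, but is not used in the proof.) The argument also yields an explicit rate. The counting step, which we prove in full, is the known one from \cite{BS,ZCBLX,CBS} with a small refinement for even $K$.

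Our second contribution concerns the statement. For the average number $K_s$ of transmissions saved, the argument in \cite{CBSZ} establishes
\begin{equation}\label{limit}
\liminf_{\lmin\to\infty}K_s\ge\lceil K/2\rceil-1 .
\end{equation}
Its last step inserts limiting values into a strict inequality, and the theorem is printed as
\begin{equation}\label{strict}
K_s>\lceil K/2\rceil-1\quad\text{for sufficiently large }\lmin .
\end{equation}
We prove (\ref{limit}) for all $K>1$ and (\ref{strict}) for all even $K$, with no added assumptions. For each odd $K\ge3$ we give a counterexample to (\ref{strict}).

\subsection{Notation and Organization}

For an index set $\cU$, the corresponding subvector of $\x$ is $\x_{\cU}$ and the corresponding principal submatrix of $\Sig$ is $\Sig_{\cU}$. We write $\mathbf{A}\preceq\mathbf{B}$ if $\mathbf{B}-\mathbf{A}$ is positive semidefinite. Densities, probabilities and expectations under hypothesis $H_i$ are denoted by $f_i$, $P_i$ and $E_i$.

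Section \ref{model} recalls the model and the local test statistics. Section \ref{ordering} describes ordering and gives the lower bounds. Section \ref{examples} examines (\ref{strict}) for odd $K$, and Section \ref{conclusion} concludes. The proof of the main result consists of Theorem \ref{count} and Appendix A. Appendix B serves only for the counterexample.

\section{Covariance Testing in a Decomposable Gaussian Graphical Model}\label{model}

\subsection{Cliques and Separators}

Let $\cC_1,\dots,\cC_K$, with $K>1$, be a perfect sequence of the maximal cliques of a decomposable graph on $N$ sensors. This means that for $k\ge2$ the separator
\[
\cS_k=\cC_k\cap(\cC_1\cup\dots\cup\cC_{k-1})
\]
lies in an earlier clique. Let $q(k)<k$ be the index of the first such clique, and put
\[
\cQ_k=\{j: q(j)=k\}\subseteq\{k+1,\dots,K\}.
\]
No maximal clique contains another, so $\cS_k$ is a \emph{proper} subset of both $\cC_k$ and $\cC_{q(k)}$.

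A nondegenerate Gaussian density $f$ is Markov with respect to the graph if its inverse covariance matrix vanishes at all pairs of distinct nonadjacent sensors. In that case \cite{Lauritzen}
\begin{equation}\label{factor}
f(\x)=\prod_{k=1}^K f(\x_{\cC_k})\Big/\prod_{k=2}^K f(\x_{\cS_k}).
\end{equation}

\subsection{The Testing Problem and the Local Test Statistics}

The hypotheses are
\begin{equation}\label{problem}
H_0:\x\sim\mathcal N(0,\mathbf I),\qquad H_1:\x\sim\mathcal N(0,\Sig),
\end{equation}
where $\Sig$ is positive definite and $f_1$ is Markov with respect to the graph. The priors are $\pi_0,\pi_1>0$, and $\tau=\ln(\pi_0/\pi_1)$. For a set $\cU$ of sensors, define
\begin{equation}\label{ell}
\ell_{\cU}=2\ln\frac{f_1(\x_{\cU})}{f_0(\x_{\cU})}
=\x_{\cU}^T\big(\mathbf I-(\Sig_{\cU})^{-1}\big)\x_{\cU}-\ln\det\Sig_{\cU},
\end{equation}
with $\ell_\emptyset=0$. The Bayes test decides $H_1$ exactly when $T=2\ln(f_1(\x)/f_0(\x))\ge2\tau$.

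Choose coefficients with $\alpha_k+\beta_k=1$ for $k\ge2$, and set $\alpha_1=0$ and $\cS_1=\emptyset$. The $k$-th CH computes
\begin{equation}\label{Lk}
L_k=\ell_{\cC_k}-\alpha_k\ell_{\cS_k}-\sum_{j\in\cQ_k}\beta_j\ell_{\cS_j}.
\end{equation}
By (\ref{ell}), this is the statistic of \cite[(19)--(24)]{CBSZ}, written with likelihood ratios as in \cite[(25)--(26)]{CBS}. By (\ref{factor}), $T=\sum_kL_k$.

\section{Reducing Transmissions by Ordering}\label{ordering}

\subsection{Ordering the Cluster Heads}

The CHs transmit in decreasing order of $|L_k|$, with ties broken by index. Denote the values in this order by $\tilde L_1,\dots,\tilde L_K$, and let $W_n=\tilde L_1+\dots+\tilde L_n$.

\begin{theorem}[\cite{BS,CBSZ}]\label{rule}
Let the FC halt the transmissions at the first $n$ for which
\begin{align}
W_n-(K-n)|\tilde L_n|&\ge2\tau,\quad\text{or}\label{up}\\
W_n+(K-n)|\tilde L_n|&<2\tau,\label{down}
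\end{align}
deciding $H_1$ in the first case and $H_0$ in the second. Then its decision always agrees with the Bayes test.
\end{theorem}
\begin{IEEEproof}
We have $|T-W_n|\le(K-n)|\tilde L_n|$, and one of the two conditions holds at $n=K$.
\end{IEEEproof}

Let $n^*$ be the number of transmissions made. The average number saved is
\[
K_s=\pi_0E_0[K-n^*]+\pi_1E_1[K-n^*].
\]

\subsection{Lower Bounds on the Average Savings}

Put $m=\lceil K/2\rceil-1$ and
\[
b=\begin{cases}m,&K\text{ odd},\\ m+\max\{\pi_0,\pi_1\},&K\text{ even}.\end{cases}
\]
The next theorem is the counting step: when all clusters agree, the FC need only hear from a majority.

\begin{theorem}\label{count}
Suppose that $P_0(L_k\ge-2|\tau|)\le p$ and $P_1(L_k\le2|\tau|)\le p$ for every $k$. Then $K_s\ge b(1-Kp)$.
\end{theorem}
\begin{IEEEproof}
Let $A_1$ be the event that all $L_k>2|\tau|$, and $A_0$ the event that all $L_k<-2|\tau|$. The union bound gives $P_i(A_i)\ge1-Kp$. Because the magnitudes are ordered,
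\begin{align*}
W_n-(K-n)|\tilde L_n|&\ge(2n-K)|\tilde L_n|&&\text{on }A_1,\\
W_n+(K-n)|\tilde L_n|&\le-(2n-K)|\tilde L_n|&&\text{on }A_0.
\end{align*}
For $n=K-m$ we have $2n-K\ge1$, so (\ref{up}) holds on $A_1$ and (\ref{down}) holds on $A_0$. Thus at least $m$ transmissions are saved on either event.

If $K$ is even, take $n=K/2$, which makes both right-hand sides zero. Then (\ref{up}) holds on $A_1$ if $\tau\le0$, and (\ref{down}) holds on $A_0$ if $\tau>0$.\footnote{Equality in (\ref{up}) stops the process, as specified after Theorem 1 of \cite{CBSZ}. We use this only for even $K$ and $\tau=0$. If (\ref{up}) is made strict and the magnitudes are distinct, as in \cite[(25)]{CBSZ}, the proof still works for $K\ge4$, since $W_n>n\tilde L_n$ on $A_1$ for $n\ge2$. For $K=2$ and $\tau=0$ the strict rule never saves a transmission.} So at least $m+1$ transmissions are saved on $A_i$ for an $i$ with $\pi_i=\max\{\pi_0,\pi_1\}$. Since savings are never negative, averaging over the priors gives the result.
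\end{IEEEproof}

Let $\lmin$ be the smallest eigenvalue among $\Sig_{\cC_1},\dots,\Sig_{\cC_K}$. The main result follows.

\begin{theorem}\label{main}
Apply the rule of Theorem \ref{rule} to (\ref{problem}) with $K>1$ and the coefficients of \cite{CBSZ},
\begin{equation}\label{weights}
\beta_k=1-\alpha_k=2^{K-k}\gamma,\qquad 0<\gamma<\frac1{2^{K-1}-1},
\end{equation}
for $k=2,\dots,K$. Then
\begin{equation}\label{rate}
K_s\ge b\Big(1-Ke^{|\tau|/2}\,(4/\lmin)^{1/4}\Big).
\end{equation}
In particular, (\ref{limit}) holds. If $K$ is even, then $K_s>\lceil K/2\rceil-1$ whenever $\lmin\ge4K^8e^{2|\tau|}$.
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

The bound (\ref{rate}) is uniform in $\gamma$, in the cluster sizes and in the remaining eigenvalues. No attempt was made to optimize its constants.

\section{Examples with an Odd Number of Clusters}\label{examples}

\subsection{Three Clusters}

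Let $K=3$, $\pi_0=\pi_1$ and $\Sig\ne\mathbf I$. Stopping after one transmission requires $|\tilde L_1|\ge2|\tilde L_1|$, which forces every $L_k$, and hence $T$, to vanish. This has probability zero, since $T$ is a nonzero polynomial in $\x$. Therefore $K_s\le1$ in every such model, whereas (\ref{strict}) asserts $K_s>1$.

\subsection{Any Odd Number of Clusters}

For larger odd $K$ the FC can stop before a majority has transmitted. Even so, (\ref{strict}) fails in general, and so does its non-strict version.

\begin{theorem}\label{odd}
Let $K\ge3$ be odd and $\pi_0=\pi_1$. There are a decomposable graph with $K$ cliques, a $\gamma$ satisfying (\ref{weights}), and GGMs on this graph with arbitrarily large $\lmin$ for which $K_s<\lceil K/2\rceil-1$.
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

Thus, for odd $K$, the limit in (\ref{limit}) cannot be removed and its constant cannot be increased.

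\section{Conclusion}\label{conclusion}

The savings guarantee of \cite{CBSZ} was derived from convexity, one Gaussian integral and a union bound. The derivation provides an explicit bound at finite $\lmin$. The strict form of the guarantee was shown to hold in general exactly when the number of clusters is even.

\appendices

\section{Proof of Theorem \ref{main}}

Assume $\lmin\ge4$, since otherwise the right-hand side of (\ref{rate}) is negative.

\emph{Step 1: $L_k$ is a convex combination.} By (\ref{weights}), $\sum_{j>k}\beta_j=(2^{K-k}-1)\gamma$. This is less than $1$ for $k=1$, and less than $\beta_k=1-\alpha_k$ for $k\ge2$. Hence the coefficients $\alpha_k$ and $\beta_j$, $j\in\cQ_k$, are nonnegative and sum to at most one. Giving the remaining weight to $\ell_\emptyset=0$ in (\ref{Lk}), we see that $L_k$ is a convex combination of differences
\[
D=\ell_{\cC_k}-\ell_{\cS},\qquad \cS\subsetneq\cC_k .
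\]

\emph{Step 2: one integral.} Fix such an $\cS$ and condition on $\x_{\cS}$. Let $g_i$ be the conditional density under $H_i$ of the other $d\ge1$ coordinates of $\x_{\cC_k}$. Then $D=2\ln(g_1/g_0)$, so
\begin{equation}\label{bhat}
E_0\big[e^{D/4}\mid\x_{\cS}\big]=E_1\big[e^{-D/4}\mid\x_{\cS}\big]=\int\!\sqrt{g_0g_1}.
\end{equation}
The density $g_0$ is standard Gaussian, so $\int\!\sqrt{g_0}=(8\pi)^{d/4}$. The exponent of $f_1(\x_{\cC_k})$ shows that $g_1$ is Gaussian, with an inverse covariance matrix that is a principal submatrix of $(\Sig_{\cC_k})^{-1}\preceq\mathbf I/\lmin$. Hence $g_1\le(2\pi\lmin)^{-d/2}$ everywhere, and
\begin{equation}\label{integral}
\int\!\sqrt{g_0g_1}\le\frac{(8\pi)^{d/4}}{(2\pi\lmin)^{d/4}}\le\Big(\frac4{\lmin}\Big)^{1/4}.
\end{equation}

\emph{Step 3: conclusion.} Average (\ref{bhat}) over $\x_{\cS}$. By (\ref{integral}), Step 1 and the convexity of the exponential,
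\[
\max\big\{E_0[e^{L_k/4}],\,E_1[e^{-L_k/4}]\big\}\le(4/\lmin)^{1/4}.
\]
By Markov's inequality, Theorem \ref{count} applies with $p=e^{|\tau|/2}(4/\lmin)^{1/4}$. This proves (\ref{rate}), and (\ref{limit}) follows since $b\ge m$. If $K$ is even and $\lmin\ge4K^8e^{2|\tau|}$, then $b\ge(K-1)/2$ and $Kp\le1/K$, so $K_s\ge(K-1)^2/(2K)>K/2-1$.\hfill$\blacksquare$

\section{Proof of Theorem \ref{odd}}

Here $K=2m+1$ and $\tau=0$. Since $K-n^*-m=m+1-n^*$,
\begin{align}
2(K_s-m)\le{}& mP_0(n^*\le m)+mP_1(n^*\le m)\notag\\
&-P_0(n^*>m+1).\label{balance}
\end{align}
We construct models, indexed by $t\to\infty$, in which the last term dominates. The left-hand side of (\ref{up}) is nondecreasing in $n$ and that of (\ref{down}) is nonincreasing. So $n^*\le n$ exactly when (\ref{up}) or (\ref{down}) holds at $n$.

\emph{The model.} Put $\epsilon=1/(10m)$ and $d=6m$. Let $\cC_k=\{h\}\cup\cU_k$, where $h$ is a common sensor and the $\cU_k$ are disjoint sets of $d$ further sensors. Then $\cS_k=\{h\}$ and $q(k)=1$ for $k\ge2$. With $\gamma=(1-\epsilon/2)/(2^{K-1}-1)$, (\ref{Lk}) reads
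\[
L_k=\ell_{\cC_k}-(1-w_k)\ell_{\{h\}},
\]
where $w_1=\epsilon/2$ and $w_k=\beta_k\in(0,2/3)$ for $k\ge2$.

Set $c_1=\epsilon t$ and $c_k=t$ for $k\ge2$, and define $\sigma_k>0$ by
\[
d\ln\sigma_k^2+3w_kt/2=c_k .
\]
Then $\sigma_k\to\infty$ and $\sigma_k\le e^{t/12}$. Fix a $d\times d$ positive definite matrix $\mathbf M$ of determinant one whose inverse has positive entries. Under $H_1$, let $x_h\sim\mathcal N(0,e^{3t/2})$. Given $x_h$, let the $\x_{\cU_k}$ be independent with laws $\mathcal N(x_h\mathbf 1,\sigma_k^2\mathbf M)$, where $\mathbf 1$ is the all-ones vector.

The nonzero off-diagonal entries of $\Sig^{-1}$ are exactly those on the edges of the graph. Also $(\Sig_{\cC_k})^{-1}\to0$, so $\lmin\to\infty$. By (\ref{ell}), $L_k=R_k-c_k$, where the quadratic form $R_k$ satisfies
\begin{equation}\label{Rk}
R_k=(1+o(1))\big(w_kx_h^2+\|\x_{\cU_k}\|^2\big)
\end{equation}
uniformly in $\x$. For large $t$ we therefore have $R_k\ge0$ and $L_k\ge-t$. Moreover, $\sum_kR_k=\x^T(\mathbf I-\Sig^{-1})\x\le\|\x\|^2$.

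\emph{Early stopping under $H_0$.} We claim that $n^*\le m$ implies $\|\x\|^2\ge(1+1/m)t$. If (\ref{up}) holds at $n=m$, then $T\ge0$, so $\|\x\|^2\ge\sum_kc_k\ge2t$. If (\ref{down}) holds at $n=m$, then
\[
-(m-1)t-|\tilde L_m|\le W_m<-(m+1)|\tilde L_m|,
\]
so $|\tilde L_m|<(1-1/m)t$. The same bound holds for all $m+2$ values $\tilde L_m,\dots,\tilde L_K$. At least $m+1$ of them come from clusters $k\ge2$, and each of those clusters has $R_k>t/m$. This proves the claim. Under $H_0$, $\|\x\|^2$ is chi-square with a fixed number of degrees of freedom, so
\begin{equation}\label{early0}
P_0(n^*\le m)\le e^{-(1+1/m)t/2+o(t)}.
\end{equation}

\emph{Early stopping under $H_1$.} We have $P_1(|x_h|<e^{t/8})\le e^{-5t/8}$. Since $\sigma_k\le e^{t/12}$, the Gaussian tail bound gives $P_1(|x_v-x_h|>e^{t/10})=o(e^{-t})$ for each sensor $v$. Outside these events, (\ref{Rk}) yields $L_k=(1+o(1))(d+w_k)x_h^2$ for all $k$. As $d>m$, for large $t$ this gives
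\[
|W_m|\le m|\tilde L_1|<(m+1)|\tilde L_m|,
\]
so $n^*>m$. Hence
\begin{equation}\label{early1}
P_1(n^*\le m)=O(e^{-5t/8}).
\end{equation}

\emph{Late stopping under $H_0$.} Fix $v\in\cU_1$. Consider the event that $1+2\epsilon\le x_v^2/t\le1+3\epsilon$ and all other coordinates lie in $[-1,1]$. On this event, for large $t$, (\ref{Rk}) gives $t<L_1<3t/2$ and $-t\le L_k\le-t+O(1)$ for $k\ge2$. So cluster 1 transmits first, and
\[
|W_{m+1}|=|L_1-mt|+O(1)\le(m-\tfrac12)t+O(1).
\]
This is less than $m|\tilde L_{m+1}|=mt-O(1)$, so $n^*>m+1$. Evaluating the probability of the event gives
\begin{equation}\label{late}
P_0(n^*>m+1)\ge e^{-(1+2\epsilon)t/2-o(t)}.
\end{equation}

Since $1+2\epsilon<\min\{1+1/m,\,5/4\}$, the bound (\ref{late}) dominates (\ref{early0}) and (\ref{early1}). By (\ref{balance}), $K_s<m$ for all large $t$.\hfill$\blacksquare$

\begin{thebibliography}{9}

\bibitem{BS}
R.~S. Blum and B.~M. Sadler, ``Energy efficient signal detection in sensor networks using ordered transmissions,'' \emph{IEEE Trans. Signal Process.}, vol.~56, no.~7, pp. 3229--3235, 2008.

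\bibitem{ZCBLX}
J.~Zhang, Z.~Chen, R.~S. Blum, X.~Lu, and W.~Xu, ``Ordering for reduced transmission energy detection in sensor networks testing a shift in the mean of a Gaussian graphical model,'' \emph{IEEE Trans. Signal Process.}, vol.~65, no.~8, pp. 2178--2189, 2017.

\bibitem{CBSZ}
Y.~Chen, R.~S. Blum, B.~M. Sadler, and J.~Zhang, ``Testing the structure of a Gaussian graphical model with reduced transmissions in a distributed setting,'' arXiv:1905.01376, 2019. Statements and numbering refer to the arXiv version.

\bibitem{SM}
S.~Sen Gupta and N.~B. Mehta, ``Correlation-aware ordered transmissions scheme for energy-efficient detection,'' in \emph{Proc. IEEE Int. Conf. Commun. (ICC)}, 2020.

\bibitem{CBS}
Y.~Chen, R.~S. Blum, and B.~M. Sadler, ``Ordering for communication-efficient quickest change detection in a decomposable graphical model,'' arXiv:2008.03871, 2020.

\bibitem{Chernoff}
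H.~Chernoff, ``A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations,'' \emph{Ann. Math. Statist.}, vol.~23, no.~4, pp. 493--507, 1952.

\bibitem{Kailath}
T.~Kailath, ``The divergence and Bhattacharyya distance measures in signal selection,'' \emph{IEEE Trans. Commun. Technol.}, vol.~15, no.~1, pp. 52--60, 1967.

\bibitem{Lauritzen}
S.~L. Lauritzen, \emph{Graphical Models}. Oxford: Clarendon Press, 1996.

\end{thebibliography}

\end{document}
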